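# Bayesian nonparametric prediction of new species under sufficiency at a single sample size

Claude

*Autonomous unpublished manuscript*

## Summary

Under a Gibbs-type prior, the number of species discovered in $m$ further draws has an explicit posterior distribution, which involves the data only through the sample size $n$ and the number $j$ of species observed. We derive this distribution from a weaker assumption: at one sample size, which may be as small as four, the number of observed species is sufficient for predicting the whole subsequent accumulation curve. Outside three degenerate families, this yields the distribution and the associated estimator of the discovery probability whenever $j\ge2$ and $n+m<j^2-3j+8$.

If the prior is discrete and the number of species in $n$ draws, divided by $\log n$, is almost surely unbounded, the assumption is equivalent to the prior being of Gibbs type. The formulae then hold without restriction. Examples with finitely many species show that the growth condition cannot simply be dropped. We also determine the infinite exchangeable partitions whose number of blocks has the Markov property at infinitely many times.

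*Some key words:* Bayesian nonparametrics; Differential ideal; Discovery probability; Gibbs-type random partition; Markov property; Predictive sufficiency.

## 1. Introduction

A survey of $n$ individuals has revealed $K_n=j$ species, and one wishes to predict the number $K_m^{(n)}=K_{n+m}-K_n$ of species that $m$ more individuals would add. Lijoi et al. (2007, Propositions 1 and 2) solved this problem for the Gibbs-type priors of Gnedin & Pitman (2005). They found the posterior distribution of $K_m^{(n)}$ and the Bayes estimator of the discovery probability, and they observed that $K_n$ is sufficient for both. Later work has supplied closed forms and asymptotics (Favaro et al., 2009), results for frequency counts (Favaro et al., 2013), credible intervals (Arbel et al., 2017) and versions with a diffuse contaminating component (Camerlenghi et al., 2021). In each case a Gibbs structure is assumed at the outset.

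That structure restricts the law of samples of every size, so it is natural to ask how much one must really assume. The known answers are sufficientness postulates, in the tradition of Zabell (1997). De Blasi et al. (2015, Proposition 1) identify Gibbs-type priors as the species sampling models in which, for every $n$, the probability that the next draw is new depends only on $n$ and $K_n$; see also Bacallado et al. (2017) and the review by Lijoi et al. (2026). Nacu (2006) showed that the law of the accumulation curve $(K_n)$ determines the law of the partition, and asked for which partitions the curve is a Markov chain. These conditions are imposed at all sample sizes. Results at one fixed size are given by Albuquerque et al. (2026), but within the class of allelic partitions of $\Lambda$-coalescents, and with sufficiency referring to the mutation rate.

Here we start from an arbitrary exchangeable sequence and impose predictive sufficiency at a single sample size. In its weakest form, the assumption says that two samples of four individuals, with species frequencies $(3,1)$ and $(2,2)$, lead to the same predictive law for the future accumulation curve. Apart from degenerate cases, this gives the formulae of Lijoi et al. (2007) exactly for enlarged samples of size up to about $j^2$. The class of priors so covered includes priors that are not of Gibbs type.

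Our main result concerns discrete priors with $\limsup K_n/\log n=\infty$ almost surely, a condition met whenever $K_n$ grows like a positive power of $n$. For these priors the single assumption forces the full Gibbs structure. It is therefore necessary and sufficient for the formulae to hold at all sample sizes.

Section 2 introduces the conditions, §3 states the results and §4 illustrates their scope. Proofs are in the Appendix.

## 2. Gibbs-type priors and predictive sufficiency

The ties in an infinite exchangeable sequence define an exchangeable random partition of $\mathbb N$, whose restriction $\Pi_n$ to $\{1,\dots,n\}$ has $K_n$ blocks. Let $p(n_1,\dots,n_k)$ be the probability that $\Pi_n$ equals a given partition with these block sizes. By Kingman (1978), the partition arises by sampling from random species proportions $P_1\ge P_2\ge\cdots\ge0$, where the residual mass $P_*=1-\sum_iP_i$ produces species that are seen only once. The prior is discrete if $P_*=0$ almost surely.

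Write $(a)_n=a(a+1)\cdots(a+n-1)$. The partition is of Gibbs type with index $\sigma\in(-\infty,1)$ if

$$p(n_1,\dots,n_k)=V_{n,k}\prod_{i=1}^k(1-\sigma)_{n_i-1}\qquad(n=n_1+\dots+n_k)\tag{1}$$

for all block sizes. Let $X_j^{(1,n)}$ denote the partition observed in a basic sample of size $n$ with $j$ species; we always take it to have positive probability. Lijoi et al. (2007) showed that (1) implies

$$\mathrm{pr}\big(K_m^{(n)}=k\mid X_j^{(1,n)}\big)=\frac{V_{n+m,j+k}}{V_{n,j}}\,\frac{\mathscr C(m,k;\sigma,-n+j\sigma)}{\sigma^k}\qquad(k=0,\dots,m),\tag{2}$$

and that the posterior probability of a new species at draw $n+m+1$ is

$$\hat D_m^{(n:j)}=\sum_{k=0}^m\frac{V_{n+m+1,j+k+1}}{V_{n,j}}\,\frac{\mathscr C(m,k;\sigma,-n+j\sigma)}{\sigma^k}.\tag{3}$$

The noncentral generalized factorial coefficients are defined by $(\sigma t-\gamma)_m=\sum_k\mathscr C(m,k;\sigma,\gamma)(t)_k$. At $\sigma=0$ the ratios $\mathscr C/\sigma^k$ are defined by continuity.

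For a fixed sample size $r$ we consider two conditions.

- **(S$_r$)** The conditional law of the sequence $(K_m^{(r)})_{m\ge1}$ given $\Pi_r$ depends only on $K_r$.
- **(M$_r$)** Given $K_r=2$, the past $(K_1,\dots,K_r)$ and the future $(K_{r+1},K_{r+2},\dots)$ are independent.

Both concern the joint law of the future curve. Condition (S$_r$) implies the Markov property of $(K_n)$ at time $r$, which in turn implies (M$_r$). Both conditions are automatic for $r\le3$, since $K_r$ then determines the block sizes. The postulate of De Blasi et al. (2015) implies (S$_r$) for every $r$.

We call the partition *regular* if

$$p(3,1)>p(2,2)>0,\qquad p(2,1,1)>0,$$

and then define its *index* $\sigma\in(-\infty,1)$ by

$$\frac{2-\sigma}{1-\sigma}=\frac{p(3,1)}{p(2,2)}.\tag{4}$$

This agrees with the index in (1) whenever (1) holds. Kingman's representation gives

$$p(3,1)-p(2,2)=E\Big\{\sum_{i<l}P_iP_l(P_i-P_l)^2+P_*\sum_iP_i^3\Big\}.$$

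Hence a partition that is not regular belongs to one of three families:

- (a) $p(2,2)=0$: almost surely at most one $P_i$ is positive;
- (b) $p(2,1,1)=0$: almost surely $P_*=1$ or $P_1+P_2=1$;
- (c) $p(3,1)=p(2,2)$: almost surely $P_*=1$ or the population consists of finitely many equally likely species.

In particular, a discrete prior with infinitely many species is regular. A regular partition lies outside (b), and so has $p(a,1,1)>0$ for every $a\ge1$.

*Remark* 1. All three families satisfy (S$_r$) for every $r$. In (a), $K_r$ determines the block sizes. The same is true in (b), except when $r\ge4$ and $K_r=2$, in which case no further species will appear. In (c), given the total number $N\le\infty$ of species, the next draw is new with probability $1-K_n/N$, and the posterior distribution of $N$ depends only on $(n,K_n)$.

## 3. Estimating the number of new species

For $r\ge4$ put $L=\lfloor r/2\rfloor-1$ and

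$$b_r(k)=2k+L(k^2-5k+8)\qquad(k\ge2).$$

This is increasing in $k$, and $b_r(k)\ge b_4(k)=k^2-3k+8$. For any regular partition, of Gibbs type or not, define

$$V_{n,k}=p(n-k+1,1,\dots,1)/(1-\sigma)_{n-k},$$

where $p$ has $k$ arguments. Our first result places no condition on the growth of $K_n$.

**Proposition 1.** *Let a regular exchangeable partition with index $\sigma$ satisfy* (M$_r$) *for one $r\ge4$. Then:*

1. *condition* (S$_n$) *holds for every $n\le r$;*
2. *formula* (1) *holds whenever $k\ge2$ and $n<b_r(k)$;*
3. *formulae* (2) *and* (3) *hold whenever $j\ge2$ and $n+m<b_r(j)$.*

For regular partitions, (M$_r$) and (S$_r$) are therefore equivalent, and (S$_4$) is the weakest of these conditions with $r\ge 4$. We show in §4·1 that the quadratic order of the range in part 2 cannot be improved.

If $K_n$ grows more slowly than $n^{1/2}$, typical large samples fall outside this range. The next result shows that the Gibbs structure nevertheless extends to every sample, provided the growth is faster than logarithmic.

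**Proposition 2.** *For each $\sigma<1$ there is a finite constant $C_\sigma$ with the following property. Suppose that a regular discrete prior with index $\sigma$ satisfies* (M$_r$) *for one $r\ge4$, and that the event*

$$\mathcal E=\{\limsup_{n\to\infty}K_n/\log n>C_\sigma\}$$

*has positive probability. Then, conditionally on $\mathcal E$, the partition is of Gibbs type with index $\sigma$.*

*In particular, for a discrete prior with $\limsup K_n/\log n=\infty$ almost surely, the following are equivalent:*

1. (M$_r$) *holds for at least one $r\ge4$;*
2. *samples with frequencies $(3,1)$ and $(2,2)$ give the same predictive law for $(K_m^{(4)})_{m\ge1}$;*
3. *the prior is of Gibbs type, with index in $(0,1)$;*
4. *for some index and some weights,* (2) *and* (3) *hold for all $n$, $j$ and $m$.*

No growth condition is needed if the assumption is made along an infinite set of sample sizes, however sparse.

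**Proposition 3.** *For an exchangeable random partition of $\mathbb N$, the following are equivalent:*

1. *$(K_n)$ is a Markov chain, not necessarily homogeneous;*
2. *$(K_n)$ has the Markov property at infinitely many times;*
3. *the partition is of Gibbs type or belongs to one of the families* (a), (b) *and* (c).

*Remark* 2. Proposition 3 answers the question of Nacu (2006) for infinite exchangeable partitions. For regular discrete priors, the equivalence of parts 1 and 3 is essentially what one obtains by combining Nacu's Theorem 1 with De Blasi et al. (2015). The additions are part 2 and the complete list of exceptions. Family (a) is the degenerate situation discussed by Joyce (1998), and (c) is the limiting type $\sigma=-\infty$ of Gnedin & Pitman (2005).

*Remark* 3. We have not optimized $C_\sigma$; the proof allows $C_0=3000$. We do not know whether (S$_4$) forces the Gibbs form for a discrete prior that has infinitely many species but $\limsup K_n/\log n\le C_\sigma$. Propositions 1 and 3 do apply to such priors.

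*Example* 1: *A random discount parameter.* Take a two-parameter Poisson–Dirichlet process and give its discount parameter a nondegenerate prior on $(0,1)$. Then $\log K_n/\log n$ converges to that parameter, so the growth condition holds and the prior is not of Gibbs type. The classification of De Blasi et al. (2015) says that sufficiency of $K_n$ fails at some sample size. Proposition 2 says that (S$_n$) and (M$_n$) fail at every $n\ge4$. The same is true of any discrete non-Gibbs prior under which $K_n$ grows like a positive power of $n$.

## 4. Illustrations

### 4·1. Priors with finitely many species

Fix $r\ge4$, $\sigma<0$ and $N\ge3$. Let $\xi\ge0$ be a nonzero, smooth, symmetric function with compact support in the open simplex $\{z_i>0,\ z_1+\dots+z_N=1\}$. The derivatives $\partial_i-\partial_l$ are tangent to the simplex, so we may define the symmetric function

$$\eta=\prod_{i<l}(\partial_i-\partial_l)^{2L+2}\,\xi .$$

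For small $\varepsilon>0$, give the $N$ species proportions the density proportional to

$$\prod_{i=1}^Nz_i^{-\sigma-1}+\varepsilon\,\frac{\eta(z)}{z_1\cdots z_N}.\tag{5}$$

The use of a power of the Vandermonde product to meet constraints on all pairs at once is borrowed from Laughlin (1983) and Haldane (1983).

**Proposition 4.** *The prior* (5) *is regular with index $\sigma$ and satisfies* (S$_n$) *for every $n\le r$. However,* (1) *fails at $k=N$ and $n=N+(L+1)N(N-1)$, so the prior is not of Gibbs type.*

Thus Proposition 1 applies to infinite-dimensional families of non-Gibbs priors, and no finite set of sample sizes characterizes the Gibbs class in general. For $k\ge3$, the best bound valid for all regular partitions in Proposition 1, part 2, lies between $2k+L(k^2-5k+8)$ and $k+(L+1)k(k-1)$.

### 4·2. A dataset from genomics

The tomato-flower library analysed by Lijoi et al. (2007) has $n=2586$ expressed sequence tags and $j=1825$ genes, and their predictions extend to $m=2586$. Here $b_4(j)=3\,325\,158$. Hence any regular prior satisfying (S$_4$) gives (2) and (3), with its own index and weights, for every $m\le3\,322\,571$. If the prior is also discrete and makes the number of genes grow like a power of the sequencing depth, the restriction on $m$ disappears.

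## Appendix

### Technical details

**Polynomial notation.** Let $R=\mathbb R[x_1,x_2,\dots]$ and, for block sizes $\lambda=(\lambda_1,\dots,\lambda_k)$, write $x_\lambda=\prod_ix_{\lambda_i}$. Let $R_{n,k}$ be the span of the $x_\lambda$ with $k$ parts summing to $n$. We regard $p$ as a linear functional on $R$, with $p(x_\lambda)=p(\lambda)$ and with value one on the constant polynomial $1$.

Let $\delta$ be the derivation with $\delta x_a=x_{a+1}$. The next observation either starts a block or joins one, so

$$p(h)=p(x_1h+\delta h)\qquad(h\in R).\tag{A1}$$

More precisely, fix a partition with block sizes $\lambda$ and prescribe which of the next $m$ draws are new. The joint probability of these events is $p(Ox_\lambda)$. Here the word $O=O_m\cdots O_1$ has $O_i$ equal to multiplication by $x_1$ if draw $i$ is new, and to $\delta$ otherwise.

Consider the ideal

$$I=\{g\in R:\ p(gh)=0\text{ for all }h\in R\}.$$

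By (A1), $p(h\,\delta g)=p\{g(h-x_1h-\delta h)\}$, so $\delta I\subset I$. Also $x_{a+1}h=\delta(x_ah)-x_a\delta h$, so multiplication by any polynomial is a linear combination of words. Therefore

$$g\in I\iff p(Og)=0\text{ for every word }O,\text{ including the empty word}.\tag{A2}$$

Given $\sigma<1$, put $\alpha=1-\sigma$ and let $\Gamma:R\to\mathbb R$ be the algebra homomorphism with $\Gamma(x_a)=(\alpha)_{a-1}$. Then

$$\Gamma(\delta h)=(n-k\sigma)\Gamma(h)\qquad(h\in R_{n,k}).\tag{A3}$$

Set $G_{n,k}=R_{n,k}\cap\ker\Gamma$ and $y_a=x_a/\Gamma(x_a)$. The space $G_{n,k}$ is spanned by the differences $y_\lambda-y_\mu$ of monomials in $R_{n,k}$. Formula (1) holds at $(n,k)$ if and only if $p$ vanishes on $G_{n,k}$. Repeatedly replacing two parts $(a,b)$ by $(1,a+b-1)$ shows that, for $k\ge2$,

$$G_{n,k}=\sum_{w\le n-k+2}G_{w,2}\,R_{n-w,k-2}.\tag{A4}$$

We have $\dim R_{w,2}=\lfloor w/2\rfloor$. Thus $G_{2,2}=G_{3,2}=0$, and $G_{4,2}$ is spanned by $f=y_1y_3-y_2^2$. The map $\delta$ is injective on $R_{w,2}$, because it corresponds to multiplying a symmetric polynomial in $(z_1,z_2)$ by $z_1+z_2$.

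The relation $f\in I$ plays a role similar to that of a quadratic regression condition in Laha & Lukacs (1960), although no independence is available here.

**Lemma A1.** *For $w\ge5$, the space $x_1G_{w,2}$ lies in the ideal generated by $\delta^{w-4}f$ and the spaces $G_{v,2}$ with $v<w$.*

*Proof.* Work in $R_{w+1,3}$ modulo this ideal. In a monomial $y_ay_by_c$ with $c\ge2$, the pair $(a,b)$ may be replaced by any pair with the same sum. If $b,c\ge2$, two such replacements give

$$y_ay_by_c\equiv y_2y_{a+b-2}y_c\equiv y_2y_1y_{w-2}.$$

This covers every monomial except $y_1^2y_{w-1}$.

The polynomial $x_1\delta^{w-4}f$ belongs to the ideal. Its coefficient on $y_1^2y_{w-1}$ is nonzero, and by (A3) its coefficients in the basis $(y_\lambda)$ sum to zero. Hence $y_1^2y_{w-1}\equiv y_2y_1y_{w-2}$ as well. The ideal therefore contains $G_{w+1,3}$, which contains $x_1G_{w,2}$. □

**Lemma A2.** *If a regular partition with index $\sigma$ satisfies* (M$_r$), *where $r\ge4$, then $G_{w,2}\subset I$ for every $w\le r$.*

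*Proof.* For $1\le a<r$ let $g_a=\delta^{r-a-1}(x_1x_a)$. This polynomial represents the event that $K_r=2$ and the second species first appears at draw $a+1$. Put $g_*=\sum_ag_a$, so that $p(g_*)=\mathrm{pr}(K_r=2)>0$. By (M$_r$) and (A2),

$$p(g_*)g_a-p(g_a)g_*\in I.$$

The $g_a$ span $R_{r,2}$, which is the two-block case of the triangularity used by Nacu (2006). Indeed, by induction on $r$ their span contains $x_1x_{r-1}$ and $\delta R_{r-1,2}$. It thus contains every $x_ax_{r-a}+x_{a+1}x_{r-a-1}$, and hence every monomial. So $R_{r,2}$ has dimension at most one modulo $I$.

Next suppose that $g\in R_{w,2}$, where $w\ge3$, and that $\delta g\in I$. By (A1),

$$p(gx_\mu)=p\{g\,(x_1+\delta)^Nx_\mu\}\qquad(N\ge1).$$

For a monomial $x_\lambda$ of $g$, the number $p\{x_\lambda(x_1+\delta)^Nx_\mu\}$ is the probability of a given initial partition with sizes $(\lambda,\mu)$, followed by $N$ draws that avoid the blocks of $\lambda$. One of those blocks has size at least two, and so recurs almost surely. The probability therefore tends to zero, and $g\in I$. Thus $\delta$ induces an injection of $R_{w,2}$ modulo $I$ into $R_{w+1,2}$ modulo $I$. It follows that $R_{w,2}$ has dimension at most one modulo $I$ for $3\le w\le r$.

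In particular, $I$ contains a nonzero element of $R_{4,2}$. It is annihilated by $p$, so by (4) it is a multiple of $f$.

Now let $5\le w\le r$, assume the result below $w$, and take $g\in G_{w,2}$. Since $p(x_1^2x_{w-1})>0$, the monomial $x_1x_{w-1}$ is not in $I$. Hence $g-cx_1x_{w-1}\in I$ for some real $c$. Lemma A1 gives $x_1g\in I$, so $c\,p(x_1^2x_{w-1})=0$ and $c=0$. □

Let $J$ be the smallest ideal that is stable under $\delta$ and contains $G_{w,2}$ for all $w\le2L+2$. It is graded by $(n,k)$, and $J\subset I$ under the assumptions of Lemma A2. It also contains $G_{2L+3,2}$, because this space and its subspace $\delta G_{2L+2,2}$ both have dimension $L$.

The following reduction is modelled on that of Levi (1942) for the differential ideal generated by a square; see also Bruschek et al. (2013).

**Lemma A3.** *If $k\ge1$ and $n<2k+Lk(k-1)$, then $R_{n,k}\subset J+x_1R$.*

*Proof.* Call $x_ax_b$ *central* if $|a-b|<2L$. We claim that a central monomial with $a,b\ge2$ is congruent modulo $J$ to a combination of monomials $x_{a'}x_{b'}$ with $a'+b'=a+b$ and $|a'-b'|>|a-b|$. Put $w=a+b$. If $w\le2L+2$, then $y_ay_b\equiv y_1y_{w-1}$ and the claim holds.

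Otherwise put $d=w-2$. For a polynomial $q$ of degree at most $L$, define

$$h_q=\sum_{i=0}^d\binom di\,q\{(2i-d)^2\}\,x_{i+1}x_{d-i+1}.$$

For $0\le s\le2L$, Leibniz's rule gives

$$\delta^{d-2L}(x_{s+1}x_{2L-s+1})=\sum_{i=0}^d\binom{d-2L}{i-s}x_{i+1}x_{d-i+1}.$$

On $\{0,\dots,d\}$ the ratio $\binom{d-2L}{i-s}/\binom di$ is a polynomial in $i$ of degree $2L$. Symmetrizing under $i\mapsto d-i$ shows that the right-hand side is some $h_q$. The space $\delta^{d-2L}R_{2L+2,2}$ has dimension $L+1$, so it consists of all the $h_q$. By (A3), $h_q\in J$ whenever $\Gamma(h_q)=0$.

There are exactly $L$ central monomials in $R_{w,2}$, and at least one other monomial. Let $\zeta_1,\dots,\zeta_L$ be the squared differences of the indices of the central ones. Choose $q_0$ of degree less than $L$ that equals one at $(a-b)^2$ and zero at the other $\zeta_l$, and let $q_1(\zeta)=\prod_l(\zeta-\zeta_l)$. Then $h_{q_1}$ has zero coefficients on the central monomials and positive coefficients on the others, so $\Gamma(h_{q_1})>0$. Hence $h_{q_0}-ch_{q_1}\in J$ for a suitable $c$. Its only central monomial is $x_ax_b$, which proves the claim.

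Apply the claim repeatedly to monomials of $R_{n,k}$ that are not divisible by $x_1$. Each step increases the sum of the squares of the parts, so the process terminates. A surviving monomial not divisible by $x_1$ has all its parts at least $2$ and at least $2L$ apart. This would require $n\ge2k+Lk(k-1)$. □

**Lemma A4.** *If $k\ge2$ and $n<b_r(k)$, then $G_{n,k}\subset J$.*

*Proof.* Suppose that $G_{n,k}\not\subset J$. Take a linear functional $\ell$ on $R_{n,k}$ that vanishes on $J\cap R_{n,k}$ but not on $G_{n,k}$, and extend it by zero to the other graded parts of $R$. By (A4) there is a least $w$ for which $\ell$ does not vanish on $G_{w,2}R$. Necessarily $w\ge2L+4$. If $k=2$, then $n=w\ge b_r(2)$.

If $k\ge3$, choose $g\in G_{w,2}$ such that the functional $h\mapsto\ell(gh)$ is nonzero on $R_{n-w,k-2}$. This functional vanishes on $J$. By Lemma A1 and the minimality of $w$, it also vanishes on $x_1R$. Lemma A3 now gives

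$$n\ge(2L+4)+2(k-2)+L(k-2)(k-3)=b_r(k).\qquad\square$$

*Proof of Proposition* 1. For $n\le r$, Lemma A2 and (A4) give $G_{n,k}\subset I$. By (A2), for each word $O$ the value $p(Oy_\lambda)$ is the same for all $y_\lambda\in R_{n,k}$. Dividing by $p(y_\lambda)$ gives (S$_n$). Part 2 follows from Lemmas A2 and A4.

For part 3, let $\lambda$ be the frequencies in the basic sample. Let $h_{m,k}\in R_{n+m,j+k}$ be the sum of $Ox_\lambda$ over the words of length $m$ that contain $k$ letters $x_1$. Then

$$\mathrm{pr}\big(K_m^{(n)}=k\mid X_j^{(1,n)}\big)=\frac{p(h_{m,k})}{p(x_\lambda)},\qquad \hat D_m^{(n:j)}=\sum_{k=0}^m\frac{p(x_1h_{m,k})}{p(x_\lambda)}.\tag{A5}$$

Since $h_{m+1,k}=\delta h_{m,k}+x_1h_{m,k-1}$, (A3) shows that the numbers $c_{m,k}=\Gamma(h_{m,k})/\Gamma(x_\lambda)$ satisfy

$$c_{m+1,k}=\{n+m-(j+k)\sigma\}c_{m,k}+c_{m,k-1},\qquad c_{0,k}=\mathbb I(k=0).$$

The numbers $\sigma^{-k}\mathscr C(m,k;\sigma,-n+j\sigma)$ satisfy the same recursion. To see this, multiply their defining expansion by

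$$\sigma t+n-j\sigma+m=\sigma(t+k)+n+m-(j+k)\sigma.$$

If $n+m<b_r(j)$, part 2 applies at $(n,j)$, at $(n+m,j+k)$ and at $(n+m+1,j+k+1)$. On each of these spaces, $p$ equals the corresponding weight $V$ times $\Gamma$. Thus (A5) becomes (2) and (3). □

**Poisson sampling.** In view of Lemma A1, Proposition 2 will follow if a factor $x_1$ can be cancelled from elements of $I$. To prove this we use Lemma A4 to move groups of discoveries backwards in time, one scale at a time. In Lemmas A5 and A6 the prior is discrete and regular, has index $\sigma$, and satisfies (M$_r$) for some $r\ge4$.

Complete the polynomials of degree $k$ in the $\ell^1$ norm of their coefficients, and let $\bar R$ be the algebraic direct sum of these completions over $k$. Since $0\le p(x_\lambda)\le1$ and $\delta$ has norm at most $k$ in degree $k$, both $p$ and $\delta$ extend to $\bar R$, and (A1) remains true. Each $e^{t\delta}$ is an algebra automorphism of $\bar R$.

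Define $\bar I\subset\bar R$ in the same way as $I$. This ideal contains $I$, is stable under $\delta$, and is closed under limits of bounded degree. It is therefore stable under $e^{t\delta}$. Consequently the functional

$$p_T(h)=e^{-T}p(e^{T\delta}h)\qquad(T\ge0)$$

vanishes on $\bar I$. Because $\sum_iP_i=1$,

$$p_T(x_\lambda)=E\sum_{i_1,\dots,i_k}^{\ne}\ \prod_{l=1}^kP_{i_l}^{\lambda_l}\ \exp\Big(-T\sum_{i\notin\{i_1,\dots,i_k\}}P_i\Big),\tag{A6}$$

where the outer sum is over distinct indices.

For an entire function $\phi(z_1,\dots,z_k)=\sum c_\lambda z^\lambda$ divisible by $z_1\cdots z_k$, write $\langle\phi\rangle=\sum c_\lambda x_\lambda\in\bar R$. Products in $\bar R$ correspond to products of functions of disjoint sets of variables. Put $\beta(t)=\langle ze^{-tz}\rangle=e^{-t\delta}x_1$ and $B=2^\alpha e/\min(\alpha,1)$.

**Lemma A5.** *Let $k\ge2$, $t\ge0$, $s=t+1$ and $\tau_1,\dots,\tau_k\in[t,t+s/8]$. Then*

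$$\beta(\tau_1)\cdots\beta(\tau_k)\equiv\beta(t)^{k-1}\langle\psi\rangle+\langle\chi\rangle\pmod{\bar I},$$

*where $\psi$ and $\chi$ are entire and, for arguments in $[0,1]$,*

$$|\psi(z)|\le B^kze^{-sz/2},\qquad|\chi(z_1,\dots,z_k)|\le B^k2^{-k^2}\prod_{l=1}^kz_le^{-sz_l/2}.$$

*Proof.* Put $\epsilon_l=\tau_l-t\in[0,s/8]$ and expand

$$\prod_lz_le^{-\tau_lz_l}=\Big(\prod_lz_le^{-tz_l}\Big)\sum_{d\ge0}\frac{(-\sum_l\epsilon_lz_l)^d}{d!}.$$

Let $\chi$ collect the terms with $d\ge k^2/2$. For $v\ge0$ we have $\sum_{d\ge k^2/2}v^d/d!\le2^{-k^2}e^{4v}$, and on $[0,1]$ we have $e^{-tz}\le e\cdot e^{-sz}$. These two inequalities give the bound on $\chi$.

If $a_1+\dots+a_k=d<k^2/2$, then $k+d<k^2-3k+8\le b_r(k)$. Lemma A4 therefore gives

$$\prod_lx_{a_l+1}\equiv\frac{\prod_l(\alpha)_{a_l}}{(\alpha)_d}\,x_1^{k-1}x_{d+1}\pmod I.$$

Applying $e^{-t\delta}$ and summing yields the stated congruence, with

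$$\psi(z)=ze^{-tz}\sum_{d<k^2/2}\frac{(-z)^d}{(\alpha)_d}\sum_{a_1+\dots+a_k=d}\ \prod_l\frac{\epsilon_l^{a_l}(\alpha)_{a_l}}{a_l!}.$$

The inner sum is at most $(s/8)^d(k\alpha)_d/d!$. The identity $\sum_d2^{-d}(k\alpha)_d/d!=2^{k\alpha}$ shows that $(k\alpha)_d/d!\le2^{k\alpha+d}$. Also $(\alpha)_d\ge\min(\alpha,1)2^{-d}d!$. Hence

$$|\psi(z)|\le\frac{2^{k\alpha}}{\min(\alpha,1)}\,ze^{-tz}e^{sz/2}\le B^kze^{-sz/2}.\qquad\square$$

Choose an integer $A\ge120$ with $\log(9AB/8)\le A/25$, and set $C_\sigma=2A/\log(9/8)$. For $\sigma=0$ one may take $A=175$.

**Lemma A6.** *Suppose that $\limsup K_n/\log n>C_\sigma$ almost surely. If $u\in R$ and $x_1u\in I$, then $u\in I$.*

*Proof.* We may replace $u$ by $uh$ for any $h\in R$, so it is enough to prove that $p(u)=0$.

*Step 1: a signed measure.* Write $u=\sum u_\lambda x_\lambda$. On ranked sequences $\omega=(\omega_i)$ with sum at most one, define the finite signed measure

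$$\nu(\cdot)=\sum_\lambda u_\lambda\,E\sum^{\ne}_{i_1,i_2,\dots}\ \prod_lP_{i_l}^{\lambda_l}\ \mathbb I\big\{(P_i)_{i\notin\{i_1,i_2,\dots\}}\in\cdot\big\},$$

with one index $i_l$ for each part of $\lambda$. Its total mass is $p(u)$. Write $\|\nu\|$ for its total variation.

Given $\omega$, let species $i$ be discovered at an exponential time of rate $\omega_i$, independently over $i$. Let $\mathbb Q$ be the resulting signed measure for $\omega$ and these times, and let $K(t)$ count the discoveries up to time $t$.

Put $s_j=(9/8)^j$ and $t_j=s_j-1$, and call $[t_j,t_{j+1}]=[t_j,t_j+s_j/8]$ window $j$. Fix $H\ge1$ and $T=t_H$. For $\mathbf m=(m_0,\dots,m_{H-1})$ with sum $k$, let $\mathbb Q(\mathbf m)$ be the measure of the event that window $j$ contains exactly $m_j$ discoveries for each $j<H$. By (A6), for a function $\phi$ of $k$ variables,

$$p_T(u\langle\phi\rangle)=\int\sum^{\ne}_{i_1,\dots,i_k}\phi(\omega_{i_1},\dots,\omega_{i_k})\exp\Big(-T\sum_{i\notin\{i_1,\dots,i_k\}}\omega_i\Big)\,\nu(d\omega).\tag{A7}$$

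In particular,

$$\mathbb Q(\mathbf m)=\frac1{\prod_jm_j!}\int p_T\{u\,\beta(\tau_1)\cdots\beta(\tau_k)\}\,d\tau_1\cdots d\tau_k,\tag{A8}$$

where $m_j$ of the variables range over window $j$. In Steps 2 and 3 we prove that

$$|\mathbb Q(\mathbf m)|\le\|\nu\|\,2^H(30e)^ke^{-Ak/16}\qquad\text{if }k\ge2AH.\tag{A9}$$

*Step 2: moving discoveries backwards.* Call window $a$ *dense* if

$$m_b+\dots+m_a\ge A(a-b+1)\qquad\text{for every }0\le b\le a.$$

This is the selection made in Riesz's rising sun lemma. The running maximum of the sums $\sum_{j\le a}(m_j-A)$, started from the empty sum, increases only at dense windows, and then by at most $m_a$. Hence

$$\sum_{a\text{ dense}}m_a\ge k-AH\ge k/2.\tag{A10}$$

We rewrite the product in (A8) modulo $\bar I$, visiting the windows in the order $j=H-1,\dots,0$. At window $j$ there are $k_j$ factors: its own $m_j$ factors, and any copies of $\beta(t_{j+1})$ carried from window $j+1$. If nothing has been carried and $j$ is not dense, we leave these factors unchanged. Otherwise we apply Lemma A5 with $t=t_j$, which produces two terms.

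- In the first term we leave $\langle\psi\rangle$ at window $j$ and carry $k_j-1$ copies of $\beta(t_j)$ onwards.
- In the second term we leave $\langle\chi\rangle$ at window $j$ and carry nothing. We call this a *stop*.

In each resulting term, the windows at which the lemma was applied form *runs*. A run begins at a dense window $a$ that receives nothing, and continues downwards until a stop. Within a run,

$$k_j=m_j+\dots+m_a-(a-j)\ge1+\tfrac12(m_j+\dots+m_a)\ge2,$$

so the lemma is applicable. If a run reaches window $0$ and does not stop there, the term contains a factor $\beta(0)=x_1$. Such a term contributes zero to (A8), because $x_1u\in I$.

At most $2^H$ terms remain. In each of them every run ends in a stop, and every dense window belongs to a run. Consider a run from $a$ down to $b$, and let $M=m_b+\dots+m_a$. Then

$$M\ge A,\qquad a-b+1\le M/A,\qquad k_j\le M\quad(b\le j\le a),\qquad k_b\ge M/2.\tag{A11}$$

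By (A10), the values of $M$ over all runs sum to at least $k/2$.

*Step 3: bounding one term.* A remaining term has the form $\langle\phi\rangle$, where $\phi$ is a function of $k$ variables. Let $l_j$ be the number of these variables left at window $j$. Then $l_j=m_j$ outside runs, $l_j=k_j$ at a stop, and $l_j=1$ elsewhere in a run.

Put $\pi_j(z)=s_jze^{-s_jz/2}$. An unchanged factor at window $j$ is bounded on $[0,1]$ by $e\,\pi_j(z)/s_j$. Lemma A5 and (A11) therefore give

$$|\phi(z_1,\dots,z_k)|\le e^k\prod_{\text{runs}}\big(B^{M^2/A}2^{-M^2/4}\big)\prod_{i=1}^k\frac{\pi_{j(i)}(z_i)}{s_{j(i)}},$$

where $j(i)$ is the window at which variable $i$ was left.

We have $\sum_{j<H}s_j=8T$, and comparison with an integral gives $\sum_j\pi_j(z)\le9\int_0^\infty ze^{-sz/2}ds=18$. Hence

$$\sum_{j<H}\pi_j(z)\le18\min(Tz,1)\le30(1-e^{-Tz}).$$

We may thus give each species $i$, independently, at most one mark, choosing mark $j$ with probability $\pi_j(\omega_i)/30$. The species is unmarked with probability at least $e^{-T\omega_i}$. The probability of exactly $l_j$ marks of type $j$, for every $j$, is at most one. It follows that

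$$\sum^{\ne}_{i_1,\dots,i_k}\ \prod_{h=1}^k\pi_{j(h)}(\omega_{i_h})\,\exp\Big(-T\sum_{i\notin\{i_1,\dots,i_k\}}\omega_i\Big)\le30^k\prod_jl_j!.$$

The domain of integration in (A8) has volume at most $\prod_js_j^{m_j}$. By (A7), the contribution of our term to (A8) is therefore at most

$$\|\nu\|(30e)^k\prod_{\text{runs}}\big(B^{M^2/A}2^{-M^2/4}\big)\prod_j\frac{l_j!}{m_j!}\,s_j^{m_j-l_j}$$

in absolute value.

Windows outside runs contribute one to the last product. Over a run, $\sum l_j=\sum m_j=M$, so the run contributes at most $M^M(s_a/s_b)^M\le M^M(9/8)^{M^2/A}$ to that product. Its total factor is thus at most

$$(9B/8)^{M^2/A}M^M2^{-M^2/4}\le\exp\Big[M^2\Big\{\frac{\log(9AB/8)}A-\frac{\log2}4\Big\}\Big]\le e^{-M^2/8}\le e^{-AM/8}.$$

Here we used $M^{-1}\log M\le A^{-1}\log A$ and the choice of $A$. Multiplying over runs and summing over the at most $2^H$ terms proves (A9).

*Step 4: conclusion.* Let $F_{H_0}$ be the event that $K(t_H)\ge2AH$ for some $H\ge H_0$. Split it into disjoint events according to the first such $H$ and the counts $(m_0,\dots,m_{H-1})$. Each of these events is of the kind bounded in (A9). For given $H$ and $k\ge2AH$ there are at most $2^{k+H}$ vectors of counts. Since $H\le k$ and $A\ge120$,

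$$|\mathbb Q(F_{H_0})|\le\|\nu\|\sum_{H\ge H_0}\sum_{k\ge2AH}(240e)^ke^{-Ak/16}\le\|\nu\|\sum_{H\ge H_0}\sum_{k\ge2AH}e^{-k}.$$

This tends to zero as $H_0\to\infty$.

On the other hand, draw the original observations at the times of a unit-rate Poisson process. Given $(P_i)$, the discovery times are then independent and exponential with rates $P_i$. By hypothesis and the law of large numbers, the number of discoveries by time $t$, divided by $\log t$, has upper limit greater than $C_\sigma$ almost surely. Deleting finitely many species does not change this upper limit. Hence, for $|\nu|$-almost every $\omega$, with conditional probability one,

$$\limsup_{H\to\infty}\frac{K(t_H)}H\ge\log(9/8)\,\limsup_{t\to\infty}\frac{K(t)}{\log t}>2A.$$

Thus $\mathbb Q(F_{H_0})=p(u)$ for every $H_0$, and so $p(u)=0$. □

*Proof of Proposition* 2. Suppose first that $\mathrm{pr}(\mathcal E)=1$. Lemma A2 gives $G_{4,2}\subset I$. Let $w\ge5$ and assume that $G_{v,2}\subset I$ for all $v<w$. Then $x_1G_{w,2}\subset I$ by Lemma A1, and hence $G_{w,2}\subset I$ by Lemma A6. By induction and (A4), $p$ vanishes on every $G_{n,k}$, which is (1).

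In general, $\mathcal E$ is invariant under finite permutations of the observations, so the partition remains exchangeable after conditioning on it. The conditioned partition is discrete and has infinitely many species, and so is regular. By Proposition 1 the original partition satisfies (S$_4$), and $\mathcal E$ is determined by $(K_m^{(4)})_{m\ge1}$. Conditioning therefore preserves (S$_4$). It also multiplies $p(3,1)$ and $p(2,2)$ by the same factor, and so preserves the index. The first case now applies.

For the equivalences, note that the prior is regular and that $\mathrm{pr}(\mathcal E)=1$. Statement 2 is (S$_4$), and so implies statement 1. We have just shown that statement 1 implies the Gibbs form.

By Gnedin & Pitman (2005, Theorem 12), a discrete Gibbs partition of index zero is a mixture of Ewens partitions, and one of negative index is a mixture of partitions with finitely many blocks. In both cases $K_n/\log n$ has a finite limit almost surely. The index is therefore positive, which gives statement 3.

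Statement 3 implies statement 4 by the calculation following (A5). Finally, (2) with $m=1$, for all $n$, says that every one-step discovery probability depends only on $(n,K_n)$. This implies (S$_4$), so statement 4 implies statement 2. □

*Proof of Proposition* 3. A Gibbs partition satisfies (S$_r$) for every $r$, by (2) with $m=1$. So do the families (a), (b) and (c), by Remark 1. Thus statement 3 implies statement 1, which implies statement 2.

Suppose that statement 2 holds and that the partition is regular. Then Proposition 1 applies for arbitrarily large $r$, always with the index given by (4). For each $k\ge2$ we have $b_r(k)\to\infty$ as $r\to\infty$, and (1) is trivial for $k=1$. Hence (1) holds for all $n$ and $k$. □

*Proof of Proposition* 4. The prior has $N\ge3$ species whose proportions have a density, so it is regular. Up to a normalizing constant, $p=p_0+\varepsilon p_1$. Here $p_0$ comes from a symmetric Dirichlet density and has the form (1) with index $\sigma$, while

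$$p_1(x_\lambda)=\int\frac{\eta(z)}{z_1\cdots z_N}\sum^{\ne}_{i_1,\dots,i_k}\ \prod_lz_{i_l}^{\lambda_l}\,dz.$$

Let $a+b\le2L+3$. Each summand of $p_1(x_ax_bx_\mu)$ integrates $\eta$ against $z_i^{a-1}z_l^{b-1}$ times a function of the other coordinates. This product is annihilated by $(\partial_i-\partial_l)^{2L+2}$, so integration by parts gives

$$p_1(x_ax_bx_\mu)=0.\tag{A12}$$

Since $r\le2L+3$, we obtain $G_{w,2}\subset I$ for all $w\le r$. The index is therefore $\sigma$, and (S$_n$) holds for $n\le r$ as in the proof of Proposition 1.

Now put $\lambda_i=1+(2L+2)(N-i)$ for $i=1,\dots,N$. These parts sum to $n=N+(L+1)N(N-1)$. The operator defining $\eta$ is homogeneous of even order $n-N$, and its coefficient on $\prod_i\partial_i^{\lambda_i-1}$ is one. Hence

$$p_1(x_\lambda)=N!\prod_i(\lambda_i-1)!\int\xi(z)\,dz>0.$$

In contrast, $p_1(x_1^{N-1}x_{n-N+1})=0$ by (A12), because $N\ge3$. So $p$ does not vanish on $G_{n,N}$, and (1) fails at $(n,N)$. By (4), no other index is possible. □
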